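\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\D{\mathsf{D}_\sigma}
\def\T{\mathsf{T}}
\def\X{\mathcal{X}}
\def\Lc{\mathcal{L}}
\def\prox{\mathsf{prox}}
\def\diag{\operatorname{diag}}
\def\pa{\parallel}

\title{Sharp Convergence Conditions for Nonconvex PnP-ADMM\\ with MMSE Denoisers Constrained Only in the Measured Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Plug-and-play ADMM (PnP-ADMM) with a minimum mean-squared error (MMSE) denoiser is known to converge for nonconvex data-fidelity terms if all eigenvalues of the denoiser's Jacobian lie in $[2/3,2]$, or in a compact subinterval of $(1/2,2)$. Such a denoiser removes at most half of the noise power. We prove that it suffices to constrain the denoiser in the directions seen by the measurement operator. On the null space it may be arbitrarily strong and arbitrarily expansive. The algorithm is unchanged, the step-size is arbitrary, and neither term of the objective needs a Lipschitz gradient. We determine exactly which bounds in the measured directions guarantee convergence, boundary cases included. Outside this region we construct true MMSE denoisers for which the iteration cycles. For least squares, we obtain a necessary and sufficient condition with separate bounds in every singular direction.
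\end{abstract}

\section{Introduction}

Many imaging systems observe an image $x\in\R^n$ only through data $y=Ax+e$, where $A\in\R^{m\times n}$ models the instrument and $e$ is noise. A standard estimate minimizes
\begin{equation}\label{eq:f}
f(x)=g(x)+h(x),
\end{equation}
where $g$ compares $Ax$ with $y$ and $h$ is a regularizer. The alternating direction method of multipliers (ADMM) accesses each term through its proximal operator. For a step-size $\gamma>0$, the set $\prox_{\gamma g}(w)$ consists of the minimizers of $\gamma g+\frac12\|\cdot-w\|^2$. PnP-ADMM~\cite{venkat} uses a denoiser $\D$ in the role of $\prox_{\gamma h}$:
\begin{equation}\label{eq:admm}
x^k\in\prox_{\gamma g}(z^{k-1}-s^{k-1}),\qquad
z^k=\D(x^k+s^{k-1}),\qquad
s^k=s^{k-1}+x^k-z^k .
\end{equation}
We consider the MMSE denoiser of a prior $P$. If $u$ is an image $x\sim P$ plus independent $\mathcal N(0,\sigma^2I)$ noise, this denoiser and its Jacobian are
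\[
\D(u)=\mathbb E[x\mid u],\qquad J(u)=\sigma^{-2}\operatorname{Cov}[x\mid u].
\]

\medskip\noindent
Early analyses of~\eqref{eq:admm} treat denoisers that are nonexpansive, have a contractive residual, or are bounded~\cite{sreehari,ryu,chan}. Gribonval~\cite{gribonval} showed that every MMSE denoiser is the proximal operator of an implicit regularizer $h$, which led to guarantees for PnP-ISTA~\cite{xu,pp1}. Park, Shoushtari, Gan, and Kamilov~\cite{park} proved that~\eqref{eq:admm} gives $\nabla f(x^k)\to0$ for nonconvex $g$ if $\nabla h$ is $M$-Lipschitz and $\gamma M\le1/2$. A rate for $\gamma M\le1/4$ appears in~\cite{shoushtari}. Because $\gamma\nabla^2h(\D(u))=J(u)^{-1}-I$, the condition $\gamma M\le 1/2$ cannot be met by shrinking $\gamma$. It forces $\frac23I\preceq J\preceq2I$. The tight analysis of Themelis and Patrinos~\cite{tp}, which refines~\cite{lipong}, allows the spectrum of $J$ to lie in any compact subinterval of $(1/2,2)$. Related conditions on learned denoisers are used in~\cite{hurault1,hurault2,wei}. Other results move the restriction to the data term, by requiring an $L$-Lipschitz $\nabla g$ and $\gamma L<1$ or less~\cite{hurault1,pp2,mei}. Nonsmooth nonconvex splitting has been studied under other structural hypotheses~\cite{barber,atenas}, and recovery bounds for PnP-ISTA that couple an MMSE denoiser to $A$ are given in~\cite{wolf}.

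\medskip\noindent
The mean-squared error of $\D$ equals $\sigma^2\,\mathbb E\operatorname{tr}J(u)$. The conditions of~\cite{park} and~\cite{tp} therefore limit the denoising gain to about $1.8$~dB and $3$~dB. This paper removes all Jacobian bounds on the null space of $A$, and finds the exact bounds that are then needed in the remaining directions. The proof combines the Douglas--Rachford envelope~\cite{lipong,tp} with a second Lyapunov function, which averages the augmented Lagrangian over past iterates. We borrow three further ideas: the two-point inequality for smooth strongly convex functions~\cite{thg}, a version of which is used in~\cite{tp}; the weighting of inequalities over past iterates from control theory~\cite{lrp}; and counterexamples on roots of unity, used for the heavy-ball method in~\cite{gtd}.

\section{Convergence Theory}

Our analysis uses one assumption each on the prior, the data term, and the denoiser.

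\begin{assumption}\label{as:prior}
The prior $P$ is not supported on an affine hyperplane.
\end{assumption}
\noindent
Then $J\succ0$, and $\D$ is a diffeomorphism from $\R^n$ onto an open set $\X$. Up to an additive constant, the regularizer of~\cite{gribonval,park} is given on $\X$ by
\begin{equation}\label{eq:h}
\gamma h(\D(u))=\rho(u)-\tfrac12\|u-\D(u)\|^2,\qquad
\rho(u)=-\sigma^2\log\int e^{-\|u-x\|^2/(2\sigma^2)}P(dx),
\end{equation}
and is $+\infty$ elsewhere. It is nonnegative and smooth on $\X$.

\begin{assumption}\label{as:g}
The function $g$ is continuously differentiable and bounded below, and $g(x)=g(\Pi x)$ for an orthogonal projector $\Pi$.
\end{assumption}
\noindent
The choice $\Pi=I$ is always available. If $g$ is a function of $Ax$, convex or not, $\Pi$ can be the projector onto the row space of $A$. We write $v_\pa=\Pi v$ and $v_\perp=v-\Pi v$.

\begin{assumption}\label{as:J}
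There are constants $0\le a<1\le b<\infty$ and $1\le c\le\infty$ such that, for all $u,v\in\R^n$,
\[
a\|v_\pa\|^2\le v^\T J(u)v\le b\|v_\pa\|^2+c\|v_\perp\|^2 .
\]
\end{assumption}
\noindent
We use the conventions $\infty\cdot0=0$ and $1/\infty=0$. The main case is $c=\infty$. The assumption then reads $J\succeq a\Pi$ and $\Pi J\Pi\preceq b\Pi$, and neither $\D$ nor $\nabla h$ has to be Lipschitz. Define $\kappa\in[1,3/2]$ and a quadratic $\Psi$ by
\[
\frac1\kappa=\max\Big\{\frac23,\,1-\frac1c\Big\},\qquad
\Psi(\tau)=\kappa\,\frac{(1-a\tau)(1-b\tau)}{b-a}-(\tau-2)\Big(\tau-\frac12\Big).
\]
We call $(a,b,c)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
a\ge\tfrac12,\qquad b\le2,\qquad \Psi(\tau)\ge0\quad\text{for all }\tau\le\tfrac12 .
\end{equation}
For $c\le3$ the last requirement follows from the first two. For $c=\infty$, admissibility is equivalent to $b\le2$ and
\begin{equation}\label{eq:explicit}
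a\ge\frac{b}{1+b}\quad\text{if } b\le\frac43,\qquad\qquad a\ge\frac{16-7b}{33-16b}\quad\text{if } b\ge\frac43 .
\end{equation}
Both facts are verified in Appendix~\ref{app:prelim}.

\medskip\noindent
We say that PnP-ADMM \emph{converges} if, for every initialization and every choice of minimizers in~\eqref{eq:admm}, the iterates are bounded, $x^k$ eventually stays in a compact subset of $\X$, and $\|\nabla f(x^k)\|\to0$. Every cluster point of $(x^k)$ is then a critical point of $f$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:prior}--\ref{as:J} hold with $(a,b,c)$ admissible. Then PnP-ADMM converges for every $\gamma>0$. If $(a',b',c)$ is also admissible for some $a'<a$ and $b'>b$, then for all $K\ge1$
\begin{equation}\label{eq:rate}
\frac1K\sum_{k=1}^K\|\nabla g(x^{k+1})+\nabla h(z^k)\|^2
=\frac1{\gamma^2K}\sum_{k=1}^K\|x^{k+1}-z^k\|^2
\le\frac{C}{\gamma K}\Big(f(z^1)-\inf f+\frac{\|x^2-z^1\|^2}{2\gamma}\Big),
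\end{equation}
where $C<\infty$ depends only on $a,b,a',b',c$. The value $c=\infty$ is allowed.
\end{theorem}
\noindent
All proofs are deferred to the appendix. The theorem of~\cite{park} follows from the case $\Pi=I$, $(a,b,c)=(2/3,2,1)$. This includes the endpoint $\gamma M=1/2$, at which the descent constant used there vanishes. The case $\Pi=I$, $(a,b,c)=(1/2,2,1)$ adds both endpoints to the range of~\cite{tp} for MMSE denoisers. The next result shows that~\eqref{eq:adm} cannot be relaxed.

\begin{theorem}\label{th:sharp}
Fix $\gamma,\sigma>0$.
\begin{enumerate}
\item[(i)] Let $2\le\operatorname{rank}\Pi\le n-2$, and let $a,b,c$ lie in the ranges of Assumption~\ref{as:J} without being admissible. Then there are a prior with a smooth positive density and a $C^\infty$ function $g$, satisfying Assumptions~\ref{as:prior}--\ref{as:J}, for which~\eqref{eq:admm} has a periodic run with $\nabla f(x^k)\ne0$ for all $k$.
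\item[(ii)] Fix any prior satisfying Assumption~\ref{as:prior}. PnP-ADMM converges for every continuously differentiable $g$ that is bounded below if and only if $\frac12I\preceq J(u)\preceq2I$ for all $u$.
\end{enumerate}
\end{theorem}

\noindent
A blur operator may have many small singular values and no null space. For $g(x)=\frac12\|Ax-y\|^2$, weakly measured directions can be left unconstrained as well. Use coordinates in an orthonormal eigenbasis of $\gamma A^\T A$, with eigenvalues $\lambda_i$. Given $0\le a_i<1\le b_i\le\infty$, consider the bounds
\begin{equation}\label{eq:bounds}
\sum_ia_iv_i^2\le v^\T J(u)v\le\sum_ib_iv_i^2\qquad\text{for all }u,v\in\R^n .
\end{equation}
Define the quadratic form
\begin{equation}\label{eq:S}
S_{a,b}(p,r)=\frac{(r-ap)^2}{b-a}-(r-ap)p,
\end{equation}
which equals $(r-ap)(r-bp)/(b-a)$ for finite $b$, and put $\omega_i=S_{a_i,b_i}(1-\lambda_i,1)$.

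\begin{theorem}\label{th:ls}
Fix $A,y,\sigma,\gamma$ with $\lambda_i\ne1$ for all $i$, and let $g(x)=\frac12\|Ax-y\|^2$. PnP-ADMM converges for every prior satisfying Assumption~\ref{as:prior} and~\eqref{eq:bounds} if and only if
\begin{enumerate}
\item[(i)] $b_i(\lambda_i-1)\le2\lambda_i+1$ whenever $\lambda_i>1$, and
\item[(ii)] there is a number $\kappa\ge1$ with $\kappa\,\omega_i\ge\lambda_i^2-1$ for all $i$.
\end{enumerate}
\end{theorem}
\noindent
The hypothesis $\lambda_i\neq1$ excludes at most $n$ step-sizes. As an example, take $(a_i,b_i)=(0,\infty)$ when $\lambda_i<1$ and $(a_i,b_i)=(2/3,2)$ when $\lambda_i>1$. Then $\omega_i=\lambda_i-1$ and $\omega_i=\lambda_i^2-1/4$, respectively, and both conditions hold with $\kappa=1$. In deblurring, the bounds of~\cite{park} are thus needed only on the frequencies where $\gamma A^\T A$ exceeds one.

\section{Numerical Evaluation of the Conditions}

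The numbers in this section come from the formulas above; we report no imaging experiments. Table~\ref{tab} lists the smallest lower bound $a$ that guarantees convergence for a given upper bound $b$. Its last row applies Theorem~\ref{th:ls} at all step-sizes that it covers, for a nonzero $A$ with a nontrivial null space on which $(a_i,b_i)=(0,\infty)$. The null space forces $\kappa=1$, and the conditions reduce to $b\le2$ and $a\ge b/(1+b)$. Arbitrary nonconvex data terms therefore need no more than least squares when $b\le4/3$, and strictly more when $4/3<b\le2$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Upper bound $b$ in the measured directions & $1$ & $4/3$ & $3/2$ & $7/4$ & $2$\\
\midrule
Nonconvex $g$, $c\le3$ & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
Nonconvex $g$, $c=\infty$ & $1/2$ & $4/7$ & $11/18$ & $3/4$ & none\\
Least squares, $c=\infty$ & $1/2$ & $4/7$ & $3/5$ & $7/11$ & $2/3$\\
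\bottomrule
\end{tabular}
\caption{Exact thresholds for the lower bound $a$.}\label{tab}
\end{table}

\noindent
For a concrete family of priors, let $x=x_0+\sqrt3\,\sigma\,\Pi\xi$. Here $\xi$ is standard Gaussian and independent of $x_0$, and $\|\Pi x_0\|\le4\sigma$. Conditioning on $x_0$ gives
\[
J(u)=\tfrac34\Pi+\sigma^{-2}\big(I-\tfrac34\Pi\big)\operatorname{Cov}[x_0\mid u]\big(I-\tfrac34\Pi\big),
\]
so Assumption~\ref{as:J} holds with the admissible triple $(3/4,7/4,\infty)$. Apart from Assumption~\ref{as:prior}, the null-space part of $x_0$ is arbitrary. It may be discrete or heavy-tailed, and it may depend on $\Pi x_0$.

\section{Conclusion}

PnP-ADMM with an MMSE denoiser converges under bounds on the posterior covariance in the measured directions alone. We found the exact range of these bounds for nonconvex data terms and for least squares. As in~\cite{park}, the guarantee is asymptotic stationarity and the denoiser is the exact posterior mean. Whether a particular trained network meets the bounds is a separate question.

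\appendix
\section{Appendix}

\subsection{Preliminaries}\label{app:prelim}

The function $\rho$ is nonnegative, and it is coercive by dominated convergence. The function $\psi=\frac12\|\cdot\|^2-\rho$ is a rescaled log-Laplace transform that is finite on $\R^n$. Hence it is real analytic, with $\nabla\psi=\D$ and $\nabla^2\psi=J$. By~\eqref{eq:h}, $\gamma h=\psi^*-\frac12\|\cdot\|^2$ on $\X$. This gives $\gamma\nabla h(x)=\D^{-1}(x)-x$ and, by Fenchel's inequality, $\gamma h\ge\rho\ge0$.

For $k\ge1$ set
\[
u^k=z^k+s^k,\qquad p^k=u^{k+1}-u^k=x^{k+1}-z^k,\qquad r^k=z^{k+1}-z^k .
\]
The updates and the optimality of $x^{k+1}$ give
\begin{equation}\label{eq:basic}
z^k=\D(u^k),\quad s^k=\nabla\rho(u^k)=\gamma\nabla h(z^k),\quad s^{k+1}=s^k+p^k-r^k,\quad \gamma\nabla g(x^{k+1})=-s^k-p^k .
\end{equation}
This proves the equality in~\eqref{eq:rate}. It also shows that
\begin{equation}\label{eq:grad}
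\gamma\nabla f(x^{k+1})=\D^{-1}(x^{k+1})-(u^k+2p^k)\qquad\text{if }x^{k+1}\in\X .
\end{equation}
Assumption~\ref{as:J} is the case of~\eqref{eq:bounds} with $(a_i,b_i)=(a,b)$ on the range of $\Pi$ and $(0,c)$ on its kernel. The next two lemmas assume~\eqref{eq:bounds} in some orthonormal basis, and we write $\Lambda=\diag(a_i)$.

\begin{lemma}\label{lem:two}
For $u,p\in\R^n$ let $r=\D(u+p)-\D(u)$ and
\[
B=\psi(u+p)-\psi(u)-\D(u)^\T p,\qquad S=\sum_iS_{a_i,b_i}(p_i,r_i),\qquad \delta(u,p)=B-\tfrac12p^\T r-\tfrac12S .
\]
Then $\delta(u,p)\ge0$, and
\begin{equation}\label{eq:two}
B\ge\delta(u,p)+\tfrac12p^\T r+\kappa S\qquad\text{for every }\kappa\ge\tfrac12 .
\end{equation}
If $\delta(u,p)=0$, then $\D(u+tp)=\D(u)+t\Lambda p$ for all $t\in\R$.
\end{lemma}

\begin{proof}
The function $\chi(v)=\psi(u+v)-\psi(u)-\D(u)^\T v-\frac12v^\T\Lambda v$ is convex and nonnegative, with $\chi(0)=0$ and $\nabla\chi(p)=r-\Lambda p$. Put $\eta_i=(r_i-a_ip_i)/(b_i-a_i)$ and $\beta=\eta^\T\nabla\chi(p)=\sum_i(b_i-a_i)\eta_i^2$. The function $\theta(t)=\chi(p-t\eta)$ has $\theta'(0)=-\beta$ and $\theta''\le\beta$. Therefore
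\[
0\le\theta(1)\le\chi(p)-\beta/2=\delta(u,p).
\]
It follows that $S=-\delta(u,p)-\delta(u+p,-p)\le0$, which gives~\eqref{eq:two}.

Suppose $\delta(u,p)=0$. Then $\theta''=\beta$ on $[0,1]$, and on $\R$ by analyticity. Thus $\eta^\T J\eta=\sum_ib_i\eta_i^2\ge\|\eta\|^2$ along $u+p+\R\eta$, so $\rho$ is concave there. Since $\rho$ is coercive, $\eta=0$. Hence $\chi(p)=0$. Convexity gives $\chi(tp)=0$ for $t\in[0,1]$, and analyticity extends this to all $t$. These points minimize $\chi$, so $\nabla\chi(tp)=0$.
\end{proof}

\noindent
We write $B_k$ and $\delta_k$ for the values at $(u^k,p^k)$.

\begin{lemma}\label{lem:limit}
If $(u^k)$ is bounded and $\delta_k\to0$, then $r^k-\Lambda p^k\to0$. If in addition $(2\Lambda-I)p^k\to0$, the run has all the properties in the definition of convergence.
\end{lemma}

\begin{proof}
All iterates are bounded because $\D$ is continuous. Every cluster point of $(u^k,p^k)$ is a zero of $\delta$. By Lemma~\ref{lem:two}, $\D(u^k+tp^k)-z^k-t\Lambda p^k\to0$ for each $t$. The first claim is the case $t=1$. Under the additional hypothesis, $t=2$ gives $\D(u^k+2p^k)-x^{k+1}\to0$. The points $\D(u^k+2p^k)$ lie in a compact subset of $\X$. On a compact neighborhood of that set in $\X$, the map $\D^{-1}$ is uniformly continuous. Now apply~\eqref{eq:grad}.
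\end{proof}

\begin{lemma}\label{lem:form}
If $(a,b,c)$ is admissible, there is $\mu\in[0,\frac12]$ for which the form
\[
Q(p,r)=\kappa S_{a,b}(p,r)-(p-2r)(p-\tfrac12r)-\mu(2r-p)r
\]
is nonnegative on $\R^2$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:mono}
\partial_aS_{a,b}=\frac{(r-bp)^2}{(b-a)^2},\qquad \partial_bS_{a,b}=-\frac{(r-ap)^2}{(b-a)^2}.
\end{equation}
Thus $[a,b]\subseteq[\frac12,2]$ implies $S_{a,b}\ge S_{1/2,2}=\frac23(p-2r)(p-\frac12r)$, and so
\begin{equation}\label{eq:psi}
\Psi(\tau)\ge\big(\tfrac23\kappa-1\big)(\tau-2)\big(\tau-\tfrac12\big).
\end{equation}
The right side is nonnegative on $[\frac12,2]$. Together with~\eqref{eq:adm}, this gives $\Psi\ge0$ on $(-\infty,2]$. In particular, the quadratic $\Psi$ is convex. Since $4ab\ge2b$,
\[
\Psi'(2)=\kappa\,\frac{4ab-a-b}{b-a}-\frac32\ge\kappa-\frac32\ge-\frac12 .
\]
Take $\mu=\max\{0,-\Psi'(2)\}$. If $\Psi'(2)\ge0$, then $\Psi\ge0$ on $\R$. Otherwise the tangent at $2$ gives $\Psi(\tau)\ge\mu(2-\tau)$. In both cases $Q(\tau,1)=\Psi(\tau)-\mu(2-\tau)\ge0$ for all $\tau$. Homogeneity and continuity finish the proof.
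\end{proof}

\noindent
\emph{Explicit forms of admissibility.} For $c\le3$ we have $\kappa=\frac32$, so~\eqref{eq:psi} makes the last requirement in~\eqref{eq:adm} redundant. For $c=\infty$ and $b\le2$,
\[
(b-a)\Psi(\tfrac12-t)=(ab+a-b)t^2+\tfrac12(5a-b-2ab)t+\tfrac14(2-a)(2-b).
\]
The discriminant is $\frac14(b-a)[\,b-a-8(2a-1)(2-b)]$. The polynomial is nonnegative for $t\ge0$ exactly when its first two coefficients are nonnegative or its discriminant is nonpositive. This means $a\ge\min\{\max\{\alpha_1,\alpha_2\},\alpha_3\}$, where $\alpha_1=\frac b{1+b}\ge\frac12$, $\alpha_2=\frac b{5-2b}$, and $\alpha_3=\frac{16-7b}{33-16b}$. Cross-multiplication gives $\alpha_2\le\alpha_1\le\alpha_3$ for $b\le\frac43$ and $\alpha_1\le\alpha_3\le\alpha_2$ for $b\ge\frac43$. This proves~\eqref{eq:explicit}.

\subsection{Proof of Theorem~\ref{th:main}}

We omit the superscript $k$ where possible. A scalar quadratic form applied to vectors is summed over coordinates. Since $(\nabla g)_\perp=0$, the relations~\eqref{eq:basic} give
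\begin{equation}\label{eq:perp}
p^k_\perp=-s^k_\perp,\qquad p^{k+1}_\perp=-s^{k+1}_\perp=r^k_\perp .
\end{equation}

\medskip\noindent
\emph{Step 1: the first Lyapunov function.} The point $x^{k+1}$ minimizes
\[
\Lc_k(x)=\gamma g(x)+\gamma h(z^k)+(s^k_\pa)^\T(x-z^k)+\tfrac12\|(x-z^k)_\pa\|^2 .
\]
Let $E_k=\Lc_k(x^{k+1})$. From $\psi^*(z^k)=(u^k)^\T z^k-\psi(u^k)$ we obtain
\[
\gamma h(z^k)-\gamma h(z^{k+1})=B_k-(s^{k+1})^\T r-\tfrac12\|r\|^2 .
\]
The difference $\Lc_k-\Lc_{k+1}$ is affine, with gradient $w=(2r-p)_\pa$. Evaluating it at $x^{k+1}$ with~\eqref{eq:basic} and~\eqref{eq:perp} yields
\begin{equation}\label{eq:affine}
\Lc_k(x)-\Lc_{k+1}(x)=\Delta_k+w^\T(x-x^{k+1}),\qquad
\Delta_k=B_k+\tfrac12\|r_\perp\|^2-\|p_\pa-r_\pa\|^2 .
\end{equation}
In particular, $E_k-E_{k+1}\ge\Delta_k$.

\medskip\noindent
\emph{Step 2: the averaged Lyapunov function.} Let $\pi_1$ be the point mass at $x^2$. Let $\pi_{k+1}$ be the equal mixture of $\pi_k$ and the point mass at $x^{k+1}$. Denote the mean of $\pi_k$ by $\bar x^k$, and put
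\[
d^k=(\bar x^k-z^k)_\pa,\qquad \bar E_k=\int\Lc_k\,d\pi_k+\tfrac12\|d^k\|^2\ \ge\ E_k .
\]
Because $x^{k+1}$ minimizes $\Lc_k$, we have $\int\Lc_k\,d\pi_k\ge\int\Lc_k\,d\pi_{k+1}$. Moreover, $(\bar x^{k+1}-x^{k+1})_\pa=\frac12(d-p_\pa)$ and $d^{k+1}=\frac12(d-w)$. Integrating~\eqref{eq:affine} against $\pi_{k+1}$ gives
\begin{align*}
\bar E_k-\bar E_{k+1}&\ge\Delta_k+\tfrac12w^\T(d-p_\pa)+\tfrac12\|d\|^2-\tfrac18\|d-w\|^2\\
&=\Delta_k-w^\T r_\pa+\tfrac38\|d+w\|^2 .
\end{align*}

\medskip\noindent
\emph{Step 3: descent.} With $\mu$ from Lemma~\ref{lem:form}, define
\[
V_k=(1-\mu)E_k+\mu\bar E_k+\tfrac{2\kappa-1}4\|p^k_\perp\|^2\ \ge\ E_k .
\]
Steps 1 and 2 and~\eqref{eq:perp} show that
\[
V_k-V_{k+1}\ge\Delta_k-\mu w^\T r_\pa+\tfrac{2\kappa-1}4\big(\|p_\perp\|^2-\|r_\perp\|^2\big).
\]
Insert~\eqref{eq:two}, in which $S=S_{a,b}(p_\pa,r_\pa)+\|r_\perp\|^2/c-p_\perp^\T r_\perp$. Collecting terms gives
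\begin{equation}\label{eq:descent}
V_k-V_{k+1}\ge\delta_k+Q(p_\pa,r_\pa)+\tfrac{2\kappa-1}4\|p_\perp-r_\perp\|^2+\big(1-\kappa(1-\tfrac1c)\big)\|r_\perp\|^2 .
\end{equation}
Every term on the right is nonnegative.

\medskip\noindent
\emph{Step 4: boundedness.} Let $\tilde u=u-2s_\pa-s_\perp$. Since $\nabla\rho(u)=s$ and $\nabla^2\rho=I-J\preceq I-\frac12\Pi$,
\[
\rho(\tilde u)\le\rho(u)-\|s_\pa\|^2-\tfrac12\|s_\perp\|^2=\gamma h(z)-\tfrac12\|s_\pa\|^2 .
\]
Consequently
\[
V_1\ge V_k\ge E_k\ge\gamma\inf g+\rho(\tilde u^k)+\tfrac12\|s^k_\pa+p^k_\pa\|^2 .
\]
So $V_k$ is bounded below, and the sequences $\tilde u^k$ and $s^k_\pa+p^k_\pa$ are bounded. The identities
\[
u^{k+1}_\perp=\tilde u^k_\perp,\qquad u^{k+1}_\pa=\tfrac12u^k_\pa+\tfrac12\tilde u^k_\pa+(s^k_\pa+p^k_\pa)
\]
then show that $(u^k)$ is bounded.

\medskip\noindent
\emph{Step 5: stationarity.} By~\eqref{eq:descent}, $\delta_k\to0$ and $Q(p^k_\pa,r^k_\pa)\to0$. Lemma~\ref{lem:limit} with $\Lambda=a\Pi$ gives $r^k_\pa-ap^k_\pa\to0$ and $p^{k+1}_\perp=r^k_\perp\to0$. Since $(p^k)$ is bounded, it follows that
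\[
Q(p^k_\pa,ap^k_\pa)=(2a-1)\big(1-\tfrac a2-\mu a\big)\|p^k_\pa\|^2\to0 .
\]
Here $1-\frac a2-\mu a\ge1-a>0$. Thus $(2\Lambda-I)p^k=(2a-1)p^k_\pa-p^k_\perp\to0$, and Lemma~\ref{lem:limit} proves convergence.

\medskip\noindent
\emph{Step 6: the rate.} Use the value of $\mu$ that Lemma~\ref{lem:form} assigns to $(a',b',c)$. By~\eqref{eq:mono}, $S_{a,b}-S_{a',b'}$ is a positive combination of $(r-bp)^2$ and $(r-a'p)^2$. Hence $Q$ is positive definite. It remains so when $\kappa$ is replaced by a slightly smaller number above $\frac12$. The derivation of~\eqref{eq:descent} is valid for this number, and the last two coefficients in~\eqref{eq:descent} are then positive. Therefore $V_k-V_{k+1}\ge\|p^k\|^2/C$, with $C$ depending only on $a,b,a',b',c$.

Now $p^k\to0$ and the iterates are bounded, so $E_k-\gamma f(z^k)\to0$. Thus $\lim V_k\ge\gamma\inf f$. Finally, $E_1\le\Lc_1(z^1)=\gamma f(z^1)$ and $d^1=p^1_\pa$, so $V_1\le\gamma f(z^1)+\frac12\|p^1\|^2$. Summing over $k$ gives~\eqref{eq:rate}. \qed

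\subsection{Sufficiency in Theorem~\ref{th:ls}}

Use $\Lc_k$ and $E_k$ with $\Pi=I$, and take $\kappa$ from condition~(ii). The function $\Lc_{k+1}$ is quadratic with Hessian $\diag(1+\lambda_i)$. By~\eqref{eq:affine}, its gradient at $x^{k+1}$ is $-w$. Hence $x_i^{k+2}-x_i^{k+1}=w_i/(1+\lambda_i)$, and
\begin{equation}\label{eq:rec}
p_i^{k+1}=\frac{\lambda_ip_i^k+(1-\lambda_i)r_i^k}{1+\lambda_i},\qquad
E_k-E_{k+1}=\Delta_k+\sum_i\frac{w_i^2}{2(1+\lambda_i)} .
\end{equation}
For scalars $p,r$, let $p^+$ denote the linear expression in~\eqref{eq:rec}. By~\eqref{eq:two},
\[
E_k-E_{k+1}\ge\delta_k+\sum_iQ_i(p_i^k,r_i^k),\qquad Q_i(p,r)=\kappa S_{a_i,b_i}(p,r)+\tfrac12(2r-p)(p+p^+).
\]
Since $\lambda_i\ne1$, we can write $(p,r)=\alpha(1-\lambda_i,1)+\beta(\lambda_i-1,2\lambda_i+1)$. Then $p=(1-\lambda_i)(\alpha-\beta)$ and $p^+=(1-\lambda_i)(\alpha+\beta)$, so $\alpha\beta$ is a multiple of $(p^+)^2-p^2$. For some constant $\nu_i$, therefore,
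\begin{equation}\label{eq:Qi}
Q_i=(\kappa\omega_i+1-\lambda_i^2)\,\alpha^2+\kappa S_{a_i,b_i}(\lambda_i-1,2\lambda_i+1)\,\beta^2+\nu_i\big((p^+)^2-p^2\big).
\end{equation}
The first coefficient is nonnegative by~(ii). The second is nonnegative by~\eqref{eq:S} if $\lambda_i<1$, and by~(i) if $\lambda_i>1$. So $V_k=E_k+\sum_i\nu_i(p_i^k)^2$ satisfies $V_k-V_{k+1}\ge\delta_k$.

To bound the iterates, let $\tau_i=(\lambda_i+(1-\lambda_i)a_i)/(1+\lambda_i)\in[0,1)$. Evaluating~\eqref{eq:Qi} at $(p,r)=(1,a_i)$, where $p^+=\tau_i$, gives
\[
\nu_i\ge\frac{1-2a_i}{2(1-\tau_i)} .
\]
At iteration $k$ put $\xi_i=p_i/(1-\tau_i)$, so that $(1+\lambda_i)p_i=(1-a_i+a_i\lambda_i)\xi_i$. Let $\hat x=z+\Lambda\xi$. Using $\nabla^2\rho\preceq I-\Lambda$, we get
\begin{align*}
\rho(\hat x)&\le\rho(u)+\sum_i\Big[s_i(a_i\xi_i-s_i)+\tfrac{1-a_i}2(a_i\xi_i-s_i)^2\Big]
\le\gamma h(z)+\sum_i\Big[a_i\xi_is_i+\tfrac12a_i(1-a_i)\xi_i^2\Big],\\
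\gamma g(\hat x)&=\gamma g(x^{k+1})+\sum_i\Big[-(s_i+p_i)(a_i\xi_i-p_i)+\tfrac{\lambda_i}2(a_i\xi_i-p_i)^2\Big].
\end{align*}
The slack in the second inequality is $\frac12\sum_ia_i(s_i+(1-a_i)\xi_i)^2$. Adding the two lines gives
\[
\rho(\hat x^k)+\gamma g(\hat x^k)\le E_k+\tfrac12\sum_i(1-2a_i)p_i\xi_i\le V_k\le V_1 .
\]
Thus $V_k\ge0$ and $(\hat x^k)$ is bounded. So is $\hat u^k=\hat x^k-\gamma\nabla g(\hat x^k)$, which equals $u^k+\xi^k$ by~\eqref{eq:basic}. Since $u_i^{k+1}=\tau_iu_i^k+(1-\tau_i)\hat u_i^k$, the sequence $(u^k)$ is bounded.

We also have $\delta_k\to0$. Lemma~\ref{lem:limit} and~\eqref{eq:rec} give $p_i^{k+1}-\tau_ip_i^k\to0$, and hence $p^k\to0$. The second part of Lemma~\ref{lem:limit} completes the proof. \qed

\subsection{Tools for constructing cycles}

A real symmetric matrix $J_0$ is called \emph{strictly feasible} if it satisfies both inequalities in~\eqref{eq:bounds} strictly for all $v\ne0$. We use the following consequence of the Brascamp--Lieb and Cram\'er--Rao inequalities~\cite{bl,cp}. If a density is proportional to $e^{-U}$, with $U$ smooth and $0\prec H_1\preceq\nabla^2U\preceq H_2$ for constant matrices $H_1,H_2$, then its covariance lies between $H_2^{-1}$ and $H_1^{-1}$.

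\begin{lemma}\label{lem:prior}
Let $J_0$ be strictly feasible and let $\mathcal U\subset\R^n$ be finite. There is a prior with a smooth positive density such that~\eqref{eq:bounds} holds, $\X=\R^n$, and $\D(u)=J_0u$ for all $u\in\mathcal U$.
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ so that $J_-=\Lambda+\epsilon I$ satisfies $J_-\prec J_0$ and $J_-\prec I$, and $J_+=J_0+\epsilon I$ satisfies the upper bound in~\eqref{eq:bounds}. Let $H=(J_-^{-1}-J_0^{-1})^{1/2}$. Let $\Theta_R$ be the convolution of $\frac12(\|\cdot\|-R)_+^2$ with a fixed smooth probability density supported in the unit ball $\Omega$. Then $\Theta_R\ge0$, $0\preceq\nabla^2\Theta_R\preceq I$, and $\Theta_R$ vanishes on the ball of radius $R-1$. The functions
\[
F_{u,i}(x)=(x-J_0u)_i\exp\big((u^\T x-\tfrac12x^\T J_0^{-1}x)/\sigma^2\big),\qquad u\in\mathcal U,\quad 1\le i\le n,
\]
have integral zero. They are linearly independent on $\Omega$, because exponentials with distinct exponents are independent over the polynomials. So they have a biorthogonal family $\beta_{u,i}\in C_c^\infty(\Omega)$. Put
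\[
\beta_R=\sum_{u,i}\Big(\int F_{u,i}(x)\,e^{-\Theta_R(Hx)/\sigma^2}dx\Big)\beta_{u,i}.
\]
By dominated convergence, $\beta_R\to0$ in $C^2$ as $R\to\infty$. Take $R$ large. Then $\Theta_R(Hx)=0$ on $\Omega$, and
\[
U(x)=\tfrac12x^\T J_0^{-1}x+\Theta_R(Hx)-\sigma^2\log(1-\beta_R(x))
\]
satisfies $J_+^{-1}\preceq\nabla^2U\preceq J_-^{-1}$ everywhere. Moreover, $U(x)\ge\frac12x^\T J_-^{-1}x-O(1+\|x\|)$ and $J_-^{-1}\succ I$. Hence $\exp((\frac12\|x\|^2-U(x))/\sigma^2)$ is integrable, and we normalize it to obtain the prior.

The posterior at $u$ is proportional to $\exp((u^\T x-U(x))/\sigma^2)$. By biorthogonality, its mean is $J_0u$ for $u\in\mathcal U$. The covariance bounds give $J_-\preceq J(u)\preceq J_+$ for all $u$. This implies~\eqref{eq:bounds}. It also makes $\psi$ strongly convex, so $\X=\R^n$.
\end{proof}

\noindent
For $t\in\C$ write $\hat S_{a,b}(t)=|t-a|^2/(b-a)-\operatorname{Re}(t-a)$. For real $t$ this is $S_{a,b}(1,t)$.

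\begin{lemma}\label{lem:matrix}
Let $t_1,t_2\in\C$ and $\theta_1,\theta_2>0$ satisfy $\theta_1t_1+\theta_2t_2\in\R$ and $\sum_i\theta_i\hat S_{a_i,b_i}(t_i)<0$. Then there are a strictly feasible $2\times2$ matrix $J_0$ and $v\in\C^2$ with $v_i\ne0$ and $(J_0v)_i=t_iv_i$ for $i=1,2$.
\end{lemma}

\begin{proof}
By continuity, the inequality persists for some $a_i<a_i'<b_i'<b_i$. Choose $v_i$ with $|v_i|^2=\theta_i$ such that $\eta_i=(t_i-a_i')v_i$ is real. Then $\eta^\T v=\sum_i\theta_i(\bar t_i-a_i')$ is real and exceeds $\sum_i\eta_i^2/(b_i'-a_i')$. The matrix $J_0=\diag(a_i')+\eta\eta^\T/(\eta^\T v)$ acts on $v$ as required. By Cauchy--Schwarz, $\diag(a_i')\preceq J_0\preceq\diag(b_i')$.
\end{proof}

\begin{lemma}\label{lem:g}
Let $x_j,w_j$ be points of a Euclidean space and $e_j\in\R$, for $1\le j\le N$. Suppose the functions $\ell_j=e_j-\frac12\|\cdot-w_j\|^2$ satisfy $\ell_j(x_j)>\ell_l(x_j)$ for all $l\ne j$. Then some bounded $C^\infty$ function $G$ has $\prox_G(w_j)=\{x_j\}$ for all $j$.
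\end{lemma}

\begin{proof}
Choose disjoint balls around the $x_j$ such that, on the $j$th ball, $\ell_j>\ell_l$ for all $l\ne j$. Let $\chi_j$ be a smooth function supported in that ball, with values in $[0,1]$ and $\chi_j(x_j)=1$. Set
\[
G=\sum_j\chi_j\big(\ell_j+\|\cdot-x_j\|^2\big)+\Big(1-\sum_j\chi_j\Big)\big(1+\max_je_j\big).
\]
Then $G\ge\ell_j$, with equality exactly at $x_j$.
\end{proof}

\noindent
Given a periodic sequence $(u^k)$, put $z^k=\D(u^k)$, $s^k=u^k-z^k$, $p^k=u^{k+1}-u^k$, and $x^{k+1}=z^k+p^k$. These form a run of~\eqref{eq:admm} if
\begin{equation}\label{eq:cycle}
x^{k+1}\in\prox_{\gamma g}(2z^k-u^k)\qquad\text{for all }k .
\end{equation}
We always apply Lemma~\ref{lem:prior} to the set of all points $u^k$ and $u^k+2p^k$. Then $z^k=J_0u^k$, and by~\eqref{eq:grad},
\begin{equation}\label{eq:noncrit}
\nabla f(x^{k+1})=0\iff(2J_0-I)p^k=0 .
\end{equation}
On coordinates that a construction does not use, we set $u^k_i=0$ and let $J_0$ be diagonal with entries in $(a_i,b_i)$.

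\subsection{Proof of Theorem~\ref{th:sharp}}

\emph{Part (i).} Suppose first that $a<\frac12$ or $b>2$. Choose $t\in(a,b)\setminus[\frac12,2]$ and a unit vector $v$ in the range of $\Pi$. Let $J_0v=tv$ and $u^k=(-1)^kv$, and take the prior from Lemma~\ref{lem:prior}. Then
\[
x^{k+1}=(-1)^k(t-2)v,\qquad 2z^k-u^k=(-1)^k(2t-1)v .
\]
Since $(t-2)(2t-1)>0$, Lemma~\ref{lem:g} applies in the range of $\Pi$ with $e_j=0$. The function $g(x)=G(\Pi x)/\gamma$ satisfies~\eqref{eq:cycle}. By~\eqref{eq:noncrit}, no $x^k$ is critical.

Now suppose that $[a,b]\subseteq[\frac12,2]$ and $\Psi(\tau)<0$ for some $\tau\le\frac12$. By continuity, we may assume $\tau\notin\{0,\frac12\}$. By~\eqref{eq:psi} we have $\kappa<\frac32$, so $\hat S_{0,c}(1)=1/c-1=-1/\kappa$. The number $t=1/\tau$ lies outside $[0,2]$ and satisfies
\[
0<\kappa\hat S_{a,b}(t)<(t-\tfrac12)(t-2).
\]
Choose $\theta$ strictly between the last two quantities. The ratio
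\[
\vartheta=\frac{2t-1+\theta}{t(2t-1)}
\]
increases to $\frac12$ as $\theta$ increases to $(t-\frac12)(t-2)$, so we can arrange $0<\vartheta<\frac12$. For a large integer $N$ put
\[
\varphi=2\pi/N,\qquad \zeta=e^{\mathrm i\varphi},\qquad t_1=t-\mathrm i\theta\sin\varphi,\qquad t_2=\zeta .
\]
Then $t_1+\theta t_2$ is real, and $\hat S_{a,b}(t_1)+\theta\hat S_{0,c}(t_2)$ tends to $\hat S_{a,b}(t)-\theta/\kappa<0$ as $N\to\infty$. Lemma~\ref{lem:matrix} supplies $J_0$ and $v$.

Identify the two factors of $\C^2$ with a plane in the range of $\Pi$ and a plane in its kernel. The matrix $J_0$ acts separately on real and imaginary parts, so it defines a strictly feasible matrix on this four-dimensional space. Let $u^k=\zeta^kv$, and take the prior from Lemma~\ref{lem:prior}. Since $t_2=\zeta$, we have $z^k_\perp=u^{k+1}_\perp$, which is the kernel component of~\eqref{eq:cycle}. In the measured plane,
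\[
x^{k+1}_\pa=\zeta^k(t_1+\zeta-1)v_1,\qquad (2z^k-u^k)_\pa=\zeta^k(2t_1-1)v_1 .
\]
These are the vertices of two regular $N$-gons centered at the origin. As $t/(2t-1)>0$, the angle between corresponding vertices is
\[
\arg\frac{t_1+\zeta-1}{2t_1-1}=\Big(\frac{1-\theta}t+\frac{2\theta}{2t-1}\Big)\varphi+O(\varphi^2)=\vartheta\varphi+O(\varphi^2).
\]
For large $N$ this lies in $(0,\pi/N)$. Each vertex of the first polygon is then strictly closer to the corresponding vertex of the second than to any other. Lemma~\ref{lem:g} with $e_j=0$ gives $g(x)=G(\Pi x)/\gamma$ satisfying~\eqref{eq:cycle}. The measured component of $(2J_0-I)p^k$ is $\zeta^k(\zeta-1)(2t_1-1)v_1\ne0$, so no $x^k$ is critical.

\medskip\noindent
\emph{Part (ii).} Sufficiency is Theorem~\ref{th:main} with $\Pi=I$ and $(a,b,c)=(\frac12,2,1)$. Conversely, suppose $J(u_0)v=tv$ with $\|v\|=1$ and $t\notin[\frac12,2]$. Let $u^k=u_0+(-1)^k\epsilon v$. For $j=1,2$ put $x_j=x^{j+1}$ and $w_j=2z^j-u^j$. For small $\epsilon>0$, both $x_j$ lie in $\X$, and
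\[
(x_1-x_2)^\T(w_1-w_2)=4\epsilon^2(t-2)(2t-1)+o(\epsilon^2)>0 .
\]
The function $\ell_1-\ell_2$ is affine with gradient $w_1-w_2$. So $e_1,e_2$ can be chosen to meet the hypothesis of Lemma~\ref{lem:g}, and $g=G/\gamma$ satisfies~\eqref{eq:cycle}. Finally, $\D(u^k+2p^k)-x^{k+1}=(2t-1)p^k+o(\epsilon)\ne0$, so $\nabla f(x^{k+1})\neq0$ by~\eqref{eq:grad}. \qed

\subsection{Necessity in Theorem~\ref{th:ls}}

Translating the prior and the iterates $x^k,z^k$ by a minimizer of $g$ reduces the claim to $y=0$. Condition~\eqref{eq:cycle} then reads $(1+\lambda_i)u_i^{k+1}=\lambda_iu_i^k+(1-\lambda_i)z_i^k$. For a root of unity $\zeta$, it is satisfied by $u^k=\operatorname{Re}(\zeta^kv)$ and $z^k=J_0u^k$ whenever
\[
(J_0v)_i=t_i(\zeta)v_i\quad\text{for all }i,\qquad t_i(\zeta)=\frac{(1+\lambda_i)\zeta-\lambda_i}{1-\lambda_i}.
\]

If condition~(i) fails at $i$, then $2<t_i(-1)<b_i$. Take $\zeta=-1$, let $v$ be the $i$th basis vector, and let $J_0$ be diagonal with $i$th entry $t_i(-1)$.

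Suppose condition~(ii) fails. By~\eqref{eq:S}, $\omega_l>0$ if $\lambda_l>1$, and $\omega_l\ge\lambda_l-1\ge\lambda_l^2-1$ if $\lambda_l<1$. Put $\kappa_l=(\lambda_l^2-1)/\omega_l$ when $\omega_l\neq0$. The constraints in~(ii) are $\kappa\ge1$, $\kappa\ge\kappa_i$ for $\lambda_i>1$, and $\kappa\le\kappa_j$ for $\omega_j<0$. Each such $\kappa_j$ is at least one. Hence there are $i,j$ with $\lambda_j<1<\lambda_i$ and $\kappa_i>\kappa_j\ge1$.

Use the weights $\theta_l=|1-\lambda_l|/(1+\lambda_l)$. Then $\theta_it_i(\zeta)+\theta_jt_j(\zeta)$ is real for every $\zeta$, and
\[
\sum_{l\in\{i,j\}}\theta_l\,\hat S_{a_l,b_l}(t_l(1))=\sum_{l\in\{i,j\}}\frac{\omega_l}{|1-\lambda_l^2|}=\frac1{\kappa_i}-\frac1{\kappa_j}<0 .
\]
For $\zeta=e^{2\pi\mathrm i/N}$ with $N$ large, Lemma~\ref{lem:matrix} therefore supplies $J_0$ and $v$ on the coordinates $i,j$.

In both cases, Lemma~\ref{lem:prior} gives a prior satisfying~\eqref{eq:bounds} with a periodic run. The $i$th coordinate of $(2J_0-I)p^k$ is $\operatorname{Re}\big(\zeta^k(\zeta-1)(2t_i(\zeta)-1)v_i\big)$, which is nonzero for some $k$. By~\eqref{eq:noncrit} and periodicity, $\nabla f(x^k)$ does not tend to zero. \qed

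\end{document}
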